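# Mix Away the Noise: Learning Rough Diffusions at the Resolution Limit from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning a parabolic solution operator with rough coefficients require many noiseless experiments and access to the adjoint equation. We study the case of a single noisy trajectory. The equation is driven by white noise, and the source and the response are averaged over a grid of mesh $h$. An unknown disturbance may exceed the response at every scale. The coefficients are only bounded, elliptic and measurable in space and time. On the torus in any dimension $d\ge2$, we prove that the minimax error in operator norm is $h^{1-o(1)}$, and we attain it in polynomial time. The exponent depends on neither the contrast of the medium nor the noise level, and unlimited noiseless experiments on the same grid cannot improve it. The proof views the solution operator as a successor measure. Local mixing keeps its rows and columns small, so that errors in the estimated local transitions cancel over long times.

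## 1 Introduction

Operator learning seeks the map from sources to solutions of an unknown differential equation. For parabolic equations with measurable coefficients, Boullé, Kim, Shi and Townsend [2] reach accuracy $\varepsilon$ with $O(\varepsilon^{-(d+2)/2}\log(1/\varepsilon))$ noiseless experiments on the equation and its adjoint. Whether the adjoint can be avoided is asked in [4, Section 2], and noisy and transient data are left for future work in [3]. Repetition is itself a strong requirement, since a medium that changes in time usually cannot be reset. This suggests a minimax question:

*How accurately does one noisy trajectory, recorded at finite resolution, determine the solution operator of a medium with no regularity?*

The coefficient may change from each space-time cell to the next. Every local transition is therefore seen once, with noise at least as large as the transition itself. Our starting point comes from reinforcement learning. Dubail, Stojanovic and Proutiere [1] bound the error of an estimated successor measure by the $2\to\infty$ norms of the matrix and its adjoint. They also show that local mixing makes these norms small after a shift in time. We apply this principle to a time-dependent diffusion. The contributions are:

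(a) An explicit estimator with error $h^{1-o(1)}$ from one noisy forward trajectory (Theorem 1).

(b) A lower bound of order $h$, which holds even with unlimited noiseless data on the same grid (Theorem 2).

(c) A stability theorem for successor operators (Theorem 3). Local centred errors of inverse polylogarithmic size in every transition change the operator over $K$ steps by a relative amount of only $K^{-1/2}$.

## 2 Related Work

**Sample complexity of operator learning.** The closest result is [2], which treats Dirichlet domains and measures the kernel error in $L^1$. Polylogarithmically many noiseless pairs suffice for self-adjoint elliptic equations [3, 5], and [3] indicates that its techniques adapt to time-dependent equations. Learning without the adjoint is studied in [4, 6, 7]. Rates for noisy data are known for operators diagonal in a known basis [8] and for pseudo-differential operators [9], as the number of pairs grows. Here that number is one and the signal-to-noise ratio stays bounded.

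**Inference from one trajectory.** A single path of a stochastic heat equation identifies a diffusivity that is parametric [10], smooth [11, 12], or piecewise constant [13]. These works do not observe the source, and they pool observations over regions where the coefficient is nearly constant. We observe grid averages of one component of the source and assume no such regions.

**Mixing and bias correction.** Besides [1], we use the arguments of Nash [14] and Davies [15], hole filling [16], paraproducts [17], and a Mori–Zwanzig memory kernel [18]. The cancellation of small local noise resembles weak disorder for directed polymers [19]. Correcting a pilot estimate to high order is the idea behind higher-order influence functions [20], which we implement by Richardson extrapolation.

## 3 Preliminaries

### 3.1 The equation and the data

Fix $d\ge2$ and $0<\lambda<\Lambda$. Let $\mathcal A$ consist of the measurable maps $A:\mathbb T^d\times[0,1]\to\mathbb R^{d\times d}$ with $\zeta\cdot A\zeta\ge\lambda|\zeta|^2$ and $|A\zeta|\le\Lambda|\zeta|$. The solution operator $G_A:f\mapsto u$ on $L^2(\mathbb T^d\times[0,1])$ is defined by
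$$\partial_tu-\nabla\cdot(A\nabla u)=f,\qquad u(0)=0 .$$
Let $P(t,s)$ be the propagator without source. We use the standard theory of weak solutions [21]. The energy identity holds, and $P(t,s)$ preserves positivity, constants and integrals. Its adjoint is the propagator of the time-reversed coefficient $A^\top$.

Let $B$ be a cylindrical Wiener process. The trajectory is given by
$$\langle\phi,u(t)\rangle=\int_0^t\langle P(t,s)^*\phi,dB_s\rangle .$$
Let $n=1/h$ be a power of two, and divide space-time into cells of side $h$ and duration $h^2$. **The data are the averages of $\dot B$ and of $u+z$ over each cell.**

The disturbance $z$ is a centred Gaussian field, constant on cells and independent of $B$. Its covariance is unknown and may depend on $A$. We assume only that, at every time and for every dyadic cube $Q$ of side $r\ge h$,
$$\operatorname{Var}\Big(\frac1{|Q|}\int_Qz\Big)\le\sigma^2r^{2-d}\log n. \tag{1}$$
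By Lemma 1 below, $u$ itself obeys such a bound. Thus (1) allows an unobserved white source that is any fixed multiple of the observed one in strength. It also allows independent sensor errors of variance $\sigma^2h^{2-d}$.

**Conventions.** Constants $c,C$ depend only on $d,\lambda,\Lambda,\sigma$, and $n$ is large in terms of these. The letter $L$ stands for a factor $(\log n)^C$ that may change between occurrences. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-c\log^4n}$. Unmarked norms are Hilbert or operator norms.

### 3.2 Scales and successor operators

Let $\delta\le1/4$ be a power of four, fixed in Proposition 1. At *scale* $K$ we dilate space by $\sqrt K$ and time by $K$, and multiply $u,z$ by $K^{(2-d)/4}$. The source remains standard white noise. If $G^K$ is the dilated solution operator, then $G_A$ is unitarily equivalent to $K^{-1}G^K$.

Let $e_x$ be the $L^2$-normalized indicators of the grid cubes of side $\sqrt\delta$, and let $\Pi$ project onto their span. For each step $t\in\{0,\dots,K-1\}$, take probability densities $\nu_t^-$ and $\nu_t^+$, bounded by $\delta^{-2}$, on the windows $[t+\frac12-\delta,t+\frac12]$ and $[t+\frac12,t+\frac12+\delta]$. Set
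$$P_t=P(t+1,t),\quad O_t=\int\nu_t^-(s)\,\Pi P(s,t)\,ds,\quad \Gamma_t=\int\nu_t^+(s)\,P(t+1,s)\Pi\,ds .$$

An operator $X$ on sequences $(v_t)_{t<K}$ of $L^2$ functions has blocks $X_{k,t}$ of *lag* $k-t$. It is a *kernel* if only positive lags occur and $X=\Pi X\Pi$. Its entries are $X_\alpha=\langle e_{x'},X_{k,t}e_x\rangle$, where $\alpha=(k,x';t,x)$. We write $[X]_j$ for the part of lag at most $j$, and $\Phi(X)=X-X^2+X^3-\cdots$, a finite sum.

**Definition 1 (Successor operator).** The response kernel is $\mathsf G_{k,t}=O_kP_{k-1}\cdots P_{t+1}\Gamma_t$ for $k>t$. The memory kernel is $\mathsf M=\Phi(\mathsf G)$. The successor operator is
$$\mathsf R=I+\mathsf G=(I-\mathsf M)^{-1}.$$

We use two scales.

- The *fine* scale, marked by a superscript f, has $K^{\rm f}=\delta n^2$ and uniform densities.
- The *coarse* scale has $K=K^{\rm f}/T$, where $T\ge1/\delta$ is a power of four. Each coarse window consists of a set $J_t^\pm$ of $\delta T$ fine steps. Its density is the average of the fine densities $\nu_j^\pm$ over $j\in J_t^\pm$.

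Identifying functions by unitary dilation, the coarse response kernel is $\mathsf G=\operatorname{av}(\mathsf R^{\rm f})$, where
$$\operatorname{av}(X)_{k,t}=(\delta T)^{-2}\sum_{j'\in J_k^-}\sum_{j\in J_t^+}\Pi X_{j',j}\Pi\qquad(k>t).$$

At both scales the data determine
$$y_t=\int\nu_t^-(s)\,\Pi(u+z)(s)\,ds,\qquad \xi_t=\int\nu_t^+(s)\,\Pi\,dB_s .$$
Let $\mathcal F_t$ be generated by $z$ and by $B$ up to time $t+\frac12$. Itô's isometry gives
$$\mathbb E[y_k\xi_t^*\mid\mathcal F_t]=\mathsf G_{k,t}\qquad(k>t).\tag{2}$$
Put $\ell=\lceil20d\log n\rceil$. The *raw estimate* $\widehat{\mathsf G}$ has the entries of $y_k\xi_t^*$ when $0<k-t\le\ell$ and $|x-x'|\le\log^7n$, and is zero elsewhere.

### 3.3 Energy and two-to-infinity norms

Let $b=\Lambda^2/\lambda$, $P_\circ=e^{b\Delta}$ and $W=(I-P_\circ)^{1/2}$. The operator $W$ acts on sequences termwise, and $W^{-1}$ is set to zero on constants. Let $\mathsf P_\circ$ have blocks $P_\circ$ at lag one and zero elsewhere, and put $\mathsf R_\circ=(I-\mathsf P_\circ)^{-1}$. Write $e_{t,x}$ for $e_x$ placed at time $t$. Define
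$$\|X\|_{\mathcal E}=\inf\{a:|\langle g,Xf\rangle|\le a\|Wf\|\|Wg\|\ \text{for all }f,g\},\qquad \|X\|_{2,\infty}=\max_{t,x}\|X^*e_{t,x}\|.$$
Since $\|W\|\le1$, the energy norm $\|\cdot\|_{\mathcal E}$ dominates the operator norm and is submultiplicative.

## 4 Estimation of the Solution Operator

### 4.1 Main result

An estimated kernel preserves neither mass nor constants, so it must be repaired. Let $S_j$ average the translations by $\sqrt\delta\,\{0,\dots,2^j-1\}^d$ for $0\le j\le J$, where $2^J$ is the number of grid cubes per side. Put $D_j=S_j-S_{j+1}$.

**Definition 2 (Repairs).** For $\alpha=(k,x';t,x)$, let $\Psi^0_\alpha$ and $\Psi_\alpha$ have a single nonzero block, at $(k,t)$, equal respectively to $e_{x'}(e_x-e_{x'})^*$ and
$$\sum_{j<J}\Big(D_je_{x'}(e_x-e_{x'})^*S_j+S_{j+1}(e_{x'}-e_x)e_x^*D_j\Big).$$
Let $\mathsf I$ be the kernel with blocks $\Pi$ at lag one and zero elsewhere. For a kernel $Z$, set
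$$\operatorname{rep}_0Z=\mathsf I+\sum_\alpha Z_\alpha\Psi^0_\alpha,\qquad \operatorname{rep}Z=\mathsf I+\sum_\alpha Z_\alpha\Psi_\alpha .$$

Both repairs leave $Z$ unchanged if every block $E$ of $Z-\mathsf I$ has zero row and column sums. For $\operatorname{rep}$, this follows from the telescoping identity $E=\sum_{j<J}(D_jES_j+S_{j+1}ED_j)$.

For large constants $C_1,C_2,C_3$, with $C_1$ an integer, let
$$q=\lceil\log^{1/3}n\rceil,\quad p=C_1q,\quad m=10q^2,\quad T=4^{\lceil C_2q^2\log\log n\rceil},\quad s_*=(\log n)^{-C_3}.$$

**Step 1: pilot.** At the fine scale, form $\widehat{\mathsf D}=\operatorname{rep}_0[\Phi(\widehat{\mathsf G}^{\rm f})]_p-\mathsf P_\circ$. Pass to the coarse scale by
$$\widehat{\mathsf G}^{\rm pil}=\operatorname{av}\Big(\sum_{j=0}^p\mathsf R_\circ(\widehat{\mathsf D}\mathsf R_\circ)^j\Big),\qquad \widehat{\mathsf M}^{\rm pil}=[\Phi(\widehat{\mathsf G}^{\rm pil})]_q .$$

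**Step 2: damped correction.** At the coarse scale, form
$$\widehat{\mathsf Q}=I-(I+\widehat{\mathsf G})(I-\widehat{\mathsf M}^{\rm pil}),\qquad \widehat{\mathsf M}_s=\big[I-(I-\widehat{\mathsf M}^{\rm pil})(I-s\widehat{\mathsf Q})^{-1}\big]_\ell .$$

**Step 3: extrapolation.** Let $s_j=js_*/m$ for $0\le j\le m$, and let $c_j=\prod_{i\ne j}\frac{1-s_i}{s_j-s_i}$. Let $\iota$ embed sequences as functions that are constant on each step. Return, in the original units,
$$\widehat G=K^{-1}\,\iota\sum_{j=0}^mc_j\Big((I-\operatorname{rep}\widehat{\mathsf M}_{s_j})^{-1}-I\Big)\iota^* .$$

Given the cell averages of the heat kernel, these steps take $\operatorname{poly}(1/h)$ arithmetic operations.

**Theorem 1.** *For every $A\in\mathcal A$ and every disturbance satisfying (1), with overwhelming probability,*
$$\|\widehat G-G_A\|\le h\,\exp\!\big(C\log^{2/3}(1/h)\,\log\log(1/h)\big).$$

**Theorem 2.** *There are $A^+,A^-\in\mathcal A$ with $\|G_{A^+}-G_{A^-}\|\ge ch$ whose data have the same law when $z=0$. Moreover, every source that is constant on cells produces the same cell averages under $A^+$ and $A^-$.*

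For one of these two media, any estimator errs by at least $ch/2$ with probability at least $1/2$, however many such experiments it sees. The theorems are proved in Appendices C and B.

### 4.2 Discussion

The upper bound is a product of three factors.

(a) The factor $h$ comes from discretization and from the noise that survives mixing.

(b) A factor $\sqrt T$ pays for the shift from the fine to the coarse scale. After $T$ fine steps, the pilot has small noise and a bias of order $2^{-q}$.

(c) The factor $\sum_j|c_j|$ pays for removing this bias. The correction is essentially unbiased at $s=1$, but we control its noise only for small $s$. Because the pilot is accurate, the noiseless version of the estimator stays bounded on a large disc of values of $s$, and low-degree extrapolation suffices.

Both scales use the same trajectory. No sample splitting is needed, because each product of raw entries involves disjoint time intervals.

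**Corollary 1.** *Among the grids of Section 3.1, the number of scalar measurements needed for accuracy $\varepsilon$ with probability $3/4$ is $\varepsilon^{-(d+2)+o(1)}$, and they can all come from one noisy trajectory.*

## 5 Why the Noise Cancels: Local Mixing

The results of this section hold at either scale. They are proved in Appendices A, D and E.

### 5.1 Two-to-infinity bounds via Poincaré inequalities

Divide the torus into rooms of side comparable to $a\le\sqrt K$, and add their Poincaré inequalities as in [1, Section 5.2]. This gives the Type II Poincaré inequality
$$\|v\|^2\le Ca^2\|\nabla v\|^2+Ca^{-d}\|v\|_{L^1}^2 .\tag{3}$$

**Lemma 1 (Nash).** *For $0\le s<t\le K$, both $P(t,s)$ and its adjoint map $L^1$ to $L^2$ with norm at most $C(t-s)^{-d/4}$.*

After a shift of $k$ steps, the rows of $\mathsf G_{t+k,t}$ thus have squared norm $O(k^{-d/2})$. For $d\ge2$ this gives $\|\mathsf R\|_{2,\infty}^2\le C\log n$, although $\|\mathsf R\|$ is of order $K$. We need this bound for signed perturbations of $\mathsf M$ as well.

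**Proposition 1.** *There are $\delta$ and $\rho\in[1/2,1)$, depending only on $d,\lambda,\Lambda$, with the following properties. The operators $\Pi,P_t,O_t,\Gamma_t$ are within energy distance $C$ of $I$, and $\|P_t-P_\circ\|_{\mathcal E}\le\rho$. Furthermore,*
$$\sum_{i\ge1}\max_t\|(\mathsf M-\mathsf P_\circ)_{t+i,t}\|_{\mathcal E}\le\rho,\qquad \|\mathsf M_{t+i,t}\|_{\mathcal E}\le2^{-i}\quad(i\ge2).$$

**Definition 3.** A deterministic kernel $\mathsf E=[\mathsf E]_\ell$ is *$\eta$-admissible* if $\|\mathsf E\|_{\mathcal E}\le\eta$ and $\|e^\psi\mathsf Ee^{-\psi}\|\le e^{\log^4n}$ for every $1$-Lipschitz function $\psi$ of space.

**Proposition 2.** *If $\mathsf E$ is $(\log n)^{-C}$-admissible for a large enough $C$, then $\mathsf R'=(I-\mathsf M-\mathsf E)^{-1}$ satisfies*
$$\|\mathsf R'\|_{2,\infty}+\|\mathsf R'^*\|_{2,\infty}\le\log n .$$

### 5.2 Stability under local noise

For $\alpha=(k,x';t,x)$, let $\mathcal F_\alpha$ be generated by $\mathcal F_t$ and by the white noise in the cylinder of radius $\log^{10}n$ around $x$ during $[t+\frac12,k+\frac12]$.

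**Definition 4.** A random kernel $N$ is a *local noise of level $\eta$* if each $N_\alpha$ is $\mathcal F_k$-measurable and $N_\alpha=\varepsilon_\alpha+r_\alpha$, where:

- $\varepsilon_\alpha$ is $\mathcal F_\alpha$-measurable, $|\varepsilon_\alpha|\le\eta$, and $\mathbb E[\varepsilon_\alpha\mid\mathcal F_t]=0$;
- $\varepsilon_\alpha=0$ if $k-t>\ell$ or $|x-x'|>\log^{10}n$;
- $\max_\alpha|r_\alpha|\le n^{-10d}$ w.o.p.

**Theorem 3.** *There is $\eta_*=(\log n)^{-C}$ with the following property. If $\mathsf E$ is $\eta_*$-admissible and $Z-\mathsf M-\mathsf E$ is a local noise of level $\eta_*$, then w.o.p.*
$$\big\|(I-\operatorname{rep}Z)^{-1}-(I-\mathsf M-\mathsf E)^{-1}\big\|\le\sqrt K .$$

## 6 Limitations and Future Work

**Geometry.** The repair and the lower bound use periodicity, and Dirichlet domains are not treated. In dimension one the series $\sum_kk^{-d/2}$ grows polynomially, and we do not determine the rate.

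**Knowledge of the source.** Part of the source must be observed, and that part must be independent of the disturbance.

**Lower-order factors.** The exponent is sharp, but the $h^{-o(1)}$ factor is probably not. It is large at practical resolutions, and no numerical performance is claimed.

## 7 Conclusion

In dimension at least two, one noisy trajectory determines a rough parabolic solution operator with the same rate exponent as unlimited noiseless data on the same grid. The proof uses local mixing twice. It first produces an accurate pilot after a short shift, and then cancels the noise of the correction over the whole horizon.

## A Energy Estimates and the Memory Kernel

### A.1 Basic inequalities

Until $\delta$ is chosen in A.2, constants do not depend on it. Let $\|v\|_{-1}=\sup_{\|\nabla\phi\|\le1}\langle v,\phi\rangle$. Since $(1-e^{-x})^{-1}\le1+1/x$, every mean-zero $v$ satisfies
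$$\|W^{-1}v\|^2\le\|v\|^2+b^{-1}\|v\|_{-1}^2.\tag{4}$$
The symbol of $W$ is comparable to $\min(1,|\omega|)$, so $\|W^{-1}\|\le C\sqrt K$. By splitting at frequency one, a seminorm bounded by both $C\|v\|$ and $C\|\nabla v\|$ is bounded by $C\|Wv\|$.

The spectral theorem gives
$$\sum_{j<k}\|WP_\circ^jv\|^2\le\langle v,(I-P_\circ^k)v\rangle,\qquad \|WP_\circ^jW\|\le\frac1{j+1},\qquad \|W\mathsf R_\circ W\|\le1.\tag{5}$$
For the last bound, note that on each nonconstant eigenspace the operator is convolution with a geometric distribution.

**Lemma 2.** *Let $u$ be a solution without source on an interval $J$. Let $\bar u_J$ be its time average and $e(J)=\int_J\|\nabla u\|^2$.*

*(i) For every fixed $w\in H^1$, $\frac d{dt}\|u-w\|^2\le-\lambda\|\nabla u\|^2+b\|\nabla w\|^2$.*

*(ii) For $s,s'\in J$,*
$$\|u(s)-\bar u_J\|^2\le3\Lambda e(J),\quad |J|\,\|\nabla\bar u_J\|^2\le e(J),\quad \|u(s)-u(s')\|_{-1}^2\le\Lambda^2|J|\,e(J).$$

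*(iii) If $\psi$ is $a$-Lipschitz, then $\|e^\psi P(t,s)e^{-\psi}\|\le e^{ba^2(t-s)}$.*

*Proof.* For (i) and (iii), test the equation with $u-w$ and with $e^{2\psi}u$, and apply Young's inequality.

The last two bounds in (ii) follow from Jensen's inequality and from $\|\partial_tu\|_{-1}\le\Lambda\|\nabla u\|$. For the first, put $v=u-\bar u_J$, so that $\int_J\|\nabla v\|^2\le e(J)$. For almost every $s$,
$$\|v(s)\|^2=\frac1{|J|}\int_J\langle u(s)-u(s'),v(s)\rangle\,ds'\le\Lambda\|\nabla v(s)\|\int_J\|\nabla u\| .$$
Hence $\|v\|^2$ has average at most $\Lambda e(J)$. Its total variation is at most $2\Lambda\int_J\|\nabla u\|\|\nabla v\|\le2\Lambda e(J)$. ∎

### A.2 Proof of Proposition 1

**Comparison with heat flow.** Let $P$ be a propagator over unit time. Let $u$ start at $v$ and have energy $e$ during that time. Lemma 2(ii) gives
$$\|Wv\|\le\|v-\bar u\|+\sqrt b\,\|\nabla\bar u\|\le C\sqrt e .$$
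Put $w=v-Pv$, so that $(P-P_\circ)v=W^2v-w$. By (4),
$$\|W^{-1}(P-P_\circ)v\|^2\le\|Wv\|^2-2\langle v,w\rangle+\|w\|^2+b^{-1}\|w\|_{-1}^2 .$$
The two middle terms add up to $\|Pv\|^2-\|v\|^2\le-2\lambda e$, and the last is at most $\lambda e$. Therefore $\|P-P_\circ\|_{\mathcal E}\le\rho_0$ for some $\rho_0<1$.

**Measurement error.** Let $u$ start at $v$ at time $t$, and put $e_\theta=e([t+\frac12-\theta,t+\frac12])$. Lemma 2(i) with $w=0$ and with $w=v$ shows that $e_{1/2}\le C\|Wv\|^2$. By (4) and Lemma 2(ii), propagators over half a step are therefore within energy distance $C$ of $I$. So is $\Pi$, because Poincaré's inequality gives $\|(I-\Pi)v\|\le C\|Wv\|$.

For $\theta\le1/4$, integrate Lemma 2(i) over the last interval of length $\theta$, taking for $w$ the average of $u$ over the preceding interval of that length. Lemma 2(ii) yields $\lambda e_\theta\le C(e_{2\theta}-e_\theta)$. Iterating gives $e_\delta\le C\delta^{2a}\|Wv\|^2$ for some $a>0$.

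For $s$ in the measurement window, write
$$\Pi u(s)-u(t+\tfrac12)=\big(u(s)-u(t+\tfrac12)\big)-(I-\Pi)u(s).$$
Both terms are at most $C\sqrt{e_\delta}$ in $\|\cdot\|$ and in $\|\cdot\|_{-1}$. This follows from Lemma 2(ii), the inequality $\|(I-\Pi)w\|\le C\sqrt\delta\|\nabla w\|$, and its dual. Hence
$$\|O_t-P(t+\tfrac12,t)\|_{\mathcal E}\le C\delta^a .$$
The adjoint equation gives the same bound for $\Gamma_t-P(t+1,t+\frac12)$.

**Memory.** Let $F_t=P_t-\Gamma_tO_t$, so that $\|F_t\|_{\mathcal E}\le C\delta^a$. Substituting $P_t=F_t+\Gamma_tO_t$ in Definition 1 shows that
$$\mathsf M_{k,t}=O_kF_{k-1}\cdots F_{t+1}\Gamma_t .$$
A block of lag one is within energy distance $C\delta^a$ of a propagator over unit time. A block of lag $i\ge2$ has energy norm at most $C(C\delta^a)^{i-1}$. Choosing $\delta$ small finishes the proof. ∎

### A.3 Consequences

By (5) and a Neumann series, $\|W\mathsf RW\|\le(1-\rho)^{-1}$. Also $\|\mathsf R\|\le K$, and $\mathsf R$ preserves spatial constants and mean-zero functions. So for every kernel with $\|\mathsf E\|_{\mathcal E}\le c$, the operator $\mathsf R'=(I-\mathsf M-\mathsf E)^{-1}=\sum_j\mathsf R(\mathsf E\mathsf R)^j$ satisfies
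$$\|\mathsf R(\mathsf E\mathsf R)^j\|\le CK2^{-j},\qquad \|W\mathsf R'\|+\|\mathsf R'W\|\le C\sqrt K.\tag{6}$$

**Lemma 3.** $\|G^K-\iota\mathsf G\iota^*\|\le C\sqrt K$.

*Proof.* We have $\mathsf G=\mathcal OG^K\mathcal I$, where $(\mathcal Ou)_t=\int\nu_t^-\Pi u$ and $\mathcal Iv=\sum_t\nu_t^+\Pi v_t$. Both $\mathcal O$ and $\mathcal I$ have norm at most $C$.

For $u=G^Kf$, the energy identity gives $\lambda\|\nabla u\|^2\le K\|f\|^2$. On each step, subtract the solution with source $f$ and zero initial value, and apply Lemma 2(ii). For $s,s'$ in that step,
$$\|u(s)-\Pi u(s')\|^2\le C\int_{\rm step}\big(\|\nabla u\|^2+\|f\|^2\big).$$
Summing gives $\|(\iota\mathcal O-I)G^K\|\le C\sqrt K$. The adjoint equation gives $\|G^K(\mathcal I\iota^*-I)\|\le C\sqrt K$. The claim follows from the triangle inequality. ∎

## B Lower Bound: Proof of Theorem 2

Let $A^\pm=a^\pm(x_1)I$, where
$$1/a^\pm=\mu\pm\mu'\sin(2\pi x_1/h),\qquad \mu=\tfrac12(\lambda^{-1}+\Lambda^{-1}),\quad \mu'=\tfrac12(\lambda^{-1}-\Lambda^{-1}).$$
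Write $\mathcal L^\pm=\nabla\cdot A^\pm\nabla$.

**The data agree.** The semigroup $e^{t\mathcal L^+}$ is self-adjoint and commutes with grid translations. Its matrix on the indicators of grid cubes is therefore an even convolution kernel. The reflection $x\mapsto-x$ preserves the grid and exchanges the two media, so their matrices agree for every $t$.

These matrices determine the cell averages produced by any source that is constant on cells. They also determine all covariances of the Gaussian data, because
$$\mathbb E\langle\phi,u(t)\rangle\langle\phi',u(t')\rangle=\int_0^{t\wedge t'}\langle\phi,e^{(t+t'-2s)\mathcal L^\pm}\phi'\rangle\,ds .$$

**The operators differ.** Take $f=\sin(2\pi x_1)$ and $u^\pm=G_{A^\pm}f$. Fix $t\in[1/2,1]$ and let $\phi^\pm=a^\pm\partial_1u^\pm(t)$. Since $\|\partial_tu^\pm\|\le\|f\|$, the equation gives $\|\phi^\pm\|_{H^1}\le C$.

Jensen's inequality gives
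$$\langle f,u^+(t)\rangle\ge\|f\|^2\int_0^te^{-4\pi^2\Lambda s}ds\ge c .$$
As $f$ has mean zero, it follows that $\|\phi^+\|\ge c$. For $w=u^+(t)-u^-(t)$ we have
$$\partial_1w=\mu(\phi^+-\phi^-)+\mu'\sin(2\pi x_1/h)(\phi^++\phi^-).$$
Thus $\|\partial_1^2w\|\le C/h$. Integrating the oscillating terms by parts gives
$$\|\partial_1w\|^2=\mu^2\|\phi^+-\phi^-\|^2+\tfrac12\mu'^2\|\phi^++\phi^-\|^2+O(h)\ge c .$$
Since $\|\partial_1w\|^2\le\|w\|\|\partial_1^2w\|$, we get $\|w\|\ge ch$. Integrating over $t$ completes the proof. ∎

## C Proof of Theorem 1

### C.1 Main steps

Removing a hat from an object of Steps 1 and 2 means replacing the raw estimates by the true kernels $\mathsf G^{\rm f}$ and $\mathsf G$. In particular, $\mathsf D=[\mathsf M^{\rm f}]_p-\mathsf P_\circ$. Call a random variable *negligible* if its $L^2(\mathbb P)$ norm is at most $e^{-c\log^4n}$.

By (1) and Lemma 1, each coordinate of $y_t$ and $\xi_t$ is a centred Gaussian of variance at most $C\log n$. At both scales, therefore,
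$$\|\widehat{\mathsf G}\|\le L\quad\text{w.o.p.}\tag{7}$$

**Lemma 4 (Plug-in errors).** *Let $\widehat X$ be one of $[\Phi(\widehat{\mathsf G}^{\rm f})]_p$, $[\widehat{\mathsf G}^{\rm pil}]_q$ and $\widehat{\mathsf M}_s$ with $s\in[0,1]$. The entries of $\widehat X-X$ with $|x-x'|>\log^{10}n$ are negligible. If all its entries are at most $\eta$ in absolute value w.o.p., then $\widehat X-X$ is a local noise of level $2\eta$ with negligible remainders $r_\alpha$.*

**Lemma 5 (Pilot).** *For suitable $C_1$ and $C_2$,*
$$\|\mathsf M^{\rm pil}-\mathsf M\|_{\mathcal E}\le2^{1-q},\qquad \|\widehat{\mathsf M}^{\rm pil}-\mathsf M^{\rm pil}\|\le2^{-q}\quad\text{w.o.p.}$$

### C.2 Proof of the theorem

Work at the coarse scale.

**The noiseless family.** Put $\mathsf Z=\mathsf M^{\rm pil}-\mathsf M$. Then $\mathsf Q=\mathsf R\mathsf Z$ and $I-\mathsf M^{\rm pil}=(I-\mathsf M)(I-\mathsf Q)$. It follows that
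$$\mathsf M_s=[\mathsf M]_\ell+\mathsf E_s,\qquad \mathsf E_s=(1-s)\big[\mathsf Z(I-s\mathsf R\mathsf Z)^{-1}\big]_\ell .$$
Truncation to $\ell$ lags increases a norm by a factor of at most $\ell$. Lemma 5 and $\|W\mathsf RW\|\le C$ therefore give
$$\|\mathsf E_s\|_{\mathcal E}\le C\ell\,2^{-q/2}\qquad\text{for complex }|s|\le2^{q/2}.\tag{8}$$
For large $n$ this is smaller than any fixed power of $1/\log n$.

For $s\in[0,1]$, each block of $\mathsf E_s=\mathsf M_s-[\mathsf M]_\ell$ is a sum of at most $e^{C\log^3n}$ products. Each product consists of $O(\log^2n)$ projections and averaged propagators, of total duration at most $\ell$ (see C.3 for the count). By Lemma 2(iii) and (8), $\mathsf E_s$ is $\eta_*$-admissible.

**The noise at each node.** Let $0\le s\le s_*$. By (7) and Lemma 5, w.o.p. $\|\widehat{\mathsf Q}\|\le L$. For large $C_3$, a Neumann series then gives $\|\widehat{\mathsf M}_s-\widehat{\mathsf M}^{\rm pil}\|\le Ls_*$. Hence w.o.p.
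$$\|\widehat{\mathsf M}_s-\mathsf M_s\|\le L(s_*+2^{-q/2})\le\eta_*/2 .$$
The entries of $\mathsf M-[\mathsf M]_\ell$ are at most $2^{-\ell}\le n^{-13d}$. By Lemma 4, $\widehat{\mathsf M}_s-\mathsf M-\mathsf E_s$ is a local noise of level $\eta_*$. Put $\mathsf R_s=(I-\mathsf M-\mathsf E_s)^{-1}$. Theorem 3 gives, w.o.p. and for all $j$,
$$\|(I-\operatorname{rep}\widehat{\mathsf M}_{s_j})^{-1}-\mathsf R_{s_j}\|\le\sqrt K.\tag{9}$$

**Extrapolation.** The map $s\mapsto\mathsf R_s$ is a polynomial, and $\mathsf R_1=\mathsf R$. By (6) and (8), its norm is at most $CK$ on $|s|\le2^{q/2}$. Hermite's remainder formula reads
$$\mathsf R-\sum_jc_j\mathsf R_{s_j}=\frac1{2\pi i}\oint_{|w|=2^{q/2}}\frac{\mathsf R_w}{w-1}\prod_{j=0}^m\frac{1-s_j}{w-s_j}\,dw .$$
The right side has norm at most $CK2^{-qm/3}\le1$, since $K\le n^2$.

Moreover, $\sum_jc_j=1$ and $\sum_j|c_j|\le(m+1)(m/s_*)^m\le L^m$. Combining these facts with (9) and Lemma 3 yields
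$$\|\widehat G-G_A\|\le(C+L^m)K^{-1/2}\le L^m\sqrt T\,h .$$
The choices of $m$ and $T$ give the stated bound. ∎

### C.3 Proof of Lemma 4

Expand an entry $\widehat X_\alpha$ into monomials in raw entries and in entries of heat propagators. A block of $\widehat{\mathsf G}^{\rm pil}$ contributes at most $(p+1)^2$ factors, and a product contains at most $\ell$ blocks. So each monomial has at most $\log^2n$ factors.

Each factor has polynomially many choices of indices. The absolute coefficients therefore sum to at most $e^{C\log^3n}$. By Hölder's inequality and Gaussian moment bounds, $Y=\widehat X_\alpha-X_\alpha$ satisfies
$$\|Y\|_{L^4(\mathbb P)}\le e^{C\log^3n}.\tag{10}$$

**Mean.** The raw entries in one monomial belong to time intervals with disjoint interiors inside $[t+\frac12,k+\frac12]$. Indeed, composition concatenates intervals, and $\operatorname{rep}_0$ is affine within each block. Apply (2) successively, starting from the latest interval. This shows that $\mathbb E[\widehat X_\alpha\mid\mathcal F_t]$ is obtained by replacing every raw entry by its mean.

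By Lemma 2(iii), the true entries deleted by the spatial cutoff are at most $e^{-\log^6n}$. Hence $\mathbb E[Y\mid\mathcal F_t]$ is negligible.

**Locality.** Measure distances at the scale of $\widehat X$. Delete the heat entries that join points more than $\log^7n$ apart. From each coordinate of $y$, delete the contribution of the noise after time $t+\frac12$ at distance greater than $\log^7n$. All durations involved are at most $\ell$. By Lemma 2(iii) and the count above, these deletions change $\widehat X_\alpha$ negligibly.

The factors of a remaining monomial are connected in space, so they lie within $C\log^9n$ of $x$. Thus $Y-\mathbb E[Y\mid\mathcal F_\alpha]$ is negligible. If $|x-x'|>\log^{10}n$, no monomial remains, so $\widehat X_\alpha$ and $Y$ are negligible. In that case set $\varepsilon_\alpha=0$.

**Boundedness.** For the other entries, let $Y'$ be $Y$ clipped to $[-\eta,\eta]$. By (10) and the hypothesis, $Y-Y'$ is negligible. Then
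$$\varepsilon_\alpha=\mathbb E[Y'\mid\mathcal F_\alpha]-\mathbb E[Y'\mid\mathcal F_t]$$
has the required properties, and $r_\alpha=Y-\varepsilon_\alpha$ is negligible. ∎

### C.4 Proof of Lemma 5

Here $W$ and $\mathsf R_\circ$ belong to the fine scale. The coarse version of $W$ is $W_{\rm c}=(I-P_\circ^T)^{1/2}$, and $\Pi$ is the coarse projection.

**Bias.** Expand $\mathsf R^{\rm f}$ around $\mathsf R_\circ$. Proposition 1 and (5) give
$$\mathsf R^{\rm f}-\sum_{j\le p}\mathsf R_\circ(\mathsf D\mathsf R_\circ)^j=\mathsf R_\circ WYW\mathsf R_\circ,\qquad \|Y\|\le C\rho^p,$$
where $Y$ has only positive lags.

Fix a coarse block $(k,t)$ of lag $i$. Only $iT$ consecutive fine times contribute to it. Let $f$ equal $(\delta T)^{-1}\Pi v$ on $J_t^+$ and vanish elsewhere. On those $iT$ times, (5) and the triangle inequality give
$$\|W\mathsf R_\circ f\|^2\le\langle\Pi v,(I-P_\circ^{iT})\Pi v\rangle\le i\|W_{\rm c}\Pi v\|^2\le Ci\|W_{\rm c}v\|^2 .$$
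The same estimate holds on the output side. In the coarse energy norm, therefore,
$$\|\mathsf G^{\rm pil}_{k,t}-\mathsf G_{k,t}\|_{\mathcal E}\le Ci\rho^p .$$

A block of $\Phi$ of lag $i$ is a signed sum of at most $2^i$ products of blocks whose lags add up to $i$. Also $\|\mathsf G_{t+i,t}-I\|_{\mathcal E}\le C^i$. Hence $\|\mathsf M^{\rm pil}-\mathsf M\|_{\mathcal E}\le C^q\rho^p+2^{-q}$, and a large $C_1$ gives the first claim.

**Noise.** By (7) and Lemma 4, $\widehat{\mathsf D}=\mathsf D+\mathcal N_0$, where $\mathcal N_0=\sum_\alpha N_\alpha\Psi^0_\alpha$ for a local noise $N$ of level $L^p$.

An entry of $\operatorname{av}(X)$ has the form $\langle g,Xf\rangle$, with $\sum_t\|f_t\|=1$ and $\|g\|=(\delta T)^{-1/2}$. Put $U_j=\mathsf R_\circ(\widehat{\mathsf D}\mathsf R_\circ)^jf$. By (5), $\|WU_0\|\le1$ and $\|W\mathsf R_\circ e_{t,x}\|\le1$. Apply Lemma 6(c) below with $X=W\mathsf R_\circ$. Induction gives $\|WU_j\|\le L^{pj}$ for all $j\le p$, w.o.p.

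Next we claim that
$$\|(\mathsf R_\circ\mathsf D)^a\mathsf R_\circ e_{t,x}\|\le(C\log n)^{a+1}.\tag{11}$$
For $a=0$ this follows from Lemma 1. For $a\ge1$, use the norm $\|v\|_{(1)}=\sum_t\|v_t\|$ and the following facts:

- By Lemma 1 and (5), $\|WP_\circ^je_x\|\le C/(j+1)$, so $\|W\mathsf R_\circ e_{t,x}\|_{(1)}\le C\log n$.
- In the norm $\|\cdot\|_{(1)}$, the operators $W^{-1}\mathsf DW^{-1}$ and $W\mathsf R_\circ W$ are bounded by $1$ and $C\log n$.
- By (5), $\|\mathsf R_\circ Wv\|\le\|v\|_{(1)}$.

These prove (11). The error in the pilot entry equals
$$\sum_{a+j<p}\big\langle g,(\mathsf R_\circ\mathsf D)^a\mathsf R_\circ\,\mathcal N_0U_j\big\rangle .$$
By (11) and Lemma 6(c), it is at most $L^{p^2}T^{-1/2}$ w.o.p.

Distant entries are negligible by Lemma 4. So the same bound, with a larger $L$, holds for the operator norm of $[\widehat{\mathsf G}^{\rm pil}-\mathsf G^{\rm pil}]_q$. Once this is below one, applying $[\Phi(\cdot)]_q$ multiplies it by at most $C^q$. A large $C_2$ gives the second claim. ∎

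## D Concentration for Local Noise

We use the rectangular matrix Freedman inequality [22]. Let $Y_i$ be martingale differences of size $d_1\times d_2$ with $\|Y_i\|\le R$. Consider the event that $\|\sum_iY_i\|\ge t$ while both $\|\sum_i\mathbb E_{i-1}Y_iY_i^*\|$ and $\|\sum_i\mathbb E_{i-1}Y_i^*Y_i\|$ are at most $v^2$. Its probability is at most
$$(d_1+d_2)\exp\Big(-\frac{t^2/2}{v^2+Rt/3}\Big).$$

Let $\varepsilon_i$ be scalar martingale differences bounded by $\eta$, and let $H_i$ be predictable matrices of polynomial size. Apply the inequality to $\varepsilon_iH_i\mathbf 1\{\|H_i\|\le v\}$. For deterministic $v$, it follows that w.o.p.
$$\max\Big(\big\|\textstyle\sum H_iH_i^*\big\|,\big\|\sum H_i^*H_i\big\|\Big)\le v^2\quad\Longrightarrow\quad\big\|\sum\varepsilon_iH_i\big\|\le\eta v\log^4n.\tag{12}$$

**Lemma 6.** *Let $N$ be a local noise of level $\eta\ge1/n$, and put $\mathcal N=\sum N_\alpha\Psi_\alpha$ and $\mathcal N_0=\sum N_\alpha\Psi_\alpha^0$. Let $X$ be a deterministic operator on sequences. Let $U$ be a random operator with values in sequences, whose time-$t$ component is $\mathcal F_t$-measurable. Assume that the vectors $Xe_{t,x}$ and $U^*e_{t,x}$ lie in fixed spaces of dimension at most $n^{d+2}$. For deterministic $u_1,u_2$, the following implications hold w.o.p.*

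*(a) If $\|U\|_{2,\infty}\le u_1$ and $\|WU\|\le u_2$, then $\|X\mathcal NU\|\le L\eta\,(\|XW\|u_1+\|X^*\|_{2,\infty}u_2)$.*

*(b) If $X$ has one row and $\|U\|_{2,\infty}\le u_1$, then $\|X\mathcal NU\|\le L\eta\|XW\|u_1$.*

*(c) If $U$ has one column and $\|WU\|\le u_2$, then $\|X\mathcal N_0U\|\le L\eta\|X^*\|_{2,\infty}u_2$.*

*Proof.* Split the indices of lag at most $\ell$ and offset at most $\log^{10}n$ into $L$ classes. Within a class, the lag, the offset $x'-x$ and the residue $t\bmod\ell$ are fixed, and cylinders with the same $t$ are disjoint. Order a class by $t$ and then by $x$. The $\varepsilon_\alpha$ are then martingale differences, and the time-$t$ component $U_t$ is predictable.

Treat the $2J\le C\log n$ terms of $\Psi_\alpha$ separately. A term of the first kind gives $H_\alpha=a_\alpha b_\alpha^*$, where
$$a_\alpha=X_kD_je_{x'},\qquad b_\alpha=U_t^*S_j^*(e_x-e_{x'}),$$
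and $X_k$ is the restriction of $X$ to time $k$. Comparing Fourier symbols, $D_j$ is dominated by $C2^jW$, and the difference of translations by $x$ and $x'$ is dominated by $LW$. Hence
$$\Big\|\sum a_\alpha a_\alpha^*\Big\|\le C4^j\|XW\|^2,\qquad \Big\|\sum b_\alpha b_\alpha^*\Big\|\le L\|WU\|^2 .$$
The absolute coefficients of $D_je_{x'}$ in the basis $(e_x)$ sum to at most $2$. Those of $S_j^*(e_x-e_{x'})$ sum to at most $L2^{-j}$. Hence
$$\|a_\alpha\|\le2\|X^*\|_{2,\infty},\qquad \|b_\alpha\|\le L2^{-j}\|U\|_{2,\infty}.$$
The powers of $2^j$ cancel, leaving
$$\Big\|\sum H_\alpha H_\alpha^*\Big\|\le L\|XW\|^2\|U\|_{2,\infty}^2,\qquad \Big\|\sum H_\alpha^*H_\alpha\Big\|\le L\|X^*\|_{2,\infty}^2\|WU\|^2.\tag{13}$$

Terms of the second kind satisfy (13) by exchanging the roles of $X$ and $U^*$. The terms $\Psi^0_\alpha$ satisfy its second inequality by the same computation. If $X$ has one row, the first sum in (13) is the trace of the second and so dominates it. If $U$ has one column, the reverse holds. Now (12) bounds the contribution of the $\varepsilon_\alpha$ in all three cases.

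For a single index with arbitrary offset, the same estimates bound $\|H_\alpha\|$ with $Cn$ in place of $L$. There are at most $n^{2d+4}$ indices, so the remainders $r_\alpha$ contribute less than the stated bounds. ∎

**Proof of Theorem 3.** The repair fixes $\mathsf M+\mathsf E$, so $\operatorname{rep}Z=\mathsf M+\mathsf E+\mathcal N$. Let $\mathsf R'=(I-\mathsf M-\mathsf E)^{-1}$ and $U=(I-\operatorname{rep}Z)^{-1}$. The time-$t$ component of $U$ is $\mathcal F_t$-measurable, and
$$U=\mathsf R'+\mathsf R'\mathcal NU.\tag{14}$$

*Energy.* Summing over Fourier modes and using $d\ge2$ gives
$$\|W^{-1}e_x\|^2\le C+CK^{-d/2}\sum_{0<|\omega|\le1}|\omega|^{-2}\le C\log n .$$
Both $\mathcal N$ and its adjoint annihilate constants. Lemma 6(a), with $W^{-1}$ on both sides, gives $\|\mathcal N\|_{\mathcal E}\le L\eta_*$ w.o.p. For small $\eta_*$, (6) then yields $\|WU\|\le C\sqrt K$.

*Rows.* We show by induction on time that w.o.p. $\|U\|_{2,\infty}\le2\log n$. Row $(k,x)$ of $\mathsf R'\mathcal NU$ involves only the rows of $U$ before time $k$. Apply Lemma 6(b) to these rows with $X=e_{k,x}^*\mathsf R'$. By (14) and Proposition 2, row $(k,x)$ of $U$ has norm at most $\log n+L\eta_*\le2\log n$. A union bound covers all rows.

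*Conclusion.* Apply Lemma 6(a) to (14) with $X=\mathsf R'$, using (6) and Proposition 2. This gives $\|U-\mathsf R'\|\le L\eta_*\sqrt K\le\sqrt K$. ∎

## E Local Mixing

### E.1 Proof of Lemma 1

Start from a function of unit $L^1$ norm. This norm does not increase along the solution $u$. Put $Y=\|u\|^2$. While $Y\ge2CK^{-d/2}$, choose $a$ in (3) so that $Ca^{-d}=Y/2$. The energy identity then gives $Y'\le-cY^{1+2/d}$. Integrating yields $Y\le C\max\{(t-s)^{-d/2},K^{-d/2}\}$. The same argument applies to the adjoint. ∎

### E.2 Proof of Proposition 2

Taking adjoints and reversing time preserves the structure of Definition 1. It therefore suffices to bound a column $\mathsf R'e_{t,x}$, and we relabel $t$ as $0$. Write $\|v\|_{\ge k}$ for the norm of a sequence restricted to times at least $k$.

**An energy inequality.** Suppose $v_{k+1}=P_kv_k+\Gamma_kg_k$, where $g_k$ has mean zero for $k\ge k_0$. Then
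$$\max_{k\ge k_0}\|v_k\|+\|Wv\|_{\ge k_0}\le C\big(\|v_{k_0}\|+\|W^{-1}g\|_{\ge k_0}\big).\tag{15}$$
Indeed, Proposition 1 gives $v_{k+1}=P_\circ v_k+Ww_k$ with $\|w_k\|\le\rho\|Wv_k\|+C\|W^{-1}g_k\|$. By (5), each term on the left of (15) is at most $\|v_{k_0}\|+\|w\|_{\ge k_0}$. Since $\rho<1$, the claim follows. Note also that $(\mathsf Rg)_k=g_k+O_kv_k$ when $v_0=0$.

**Induction on the order.** Put $u^j=\mathsf R(\mathsf E\mathsf R)^je_{0,x}$ and
$$a_j=\max_{k\ge0}\,(k+1)^{1/2}\big(\|u^j_k\|+\|Wu^j\|_{\ge k}\big).$$
Lemma 1 and (15) give $a_0\le C$. Let $\mathsf E$ be $\eta$-admissible, fix $j\le\ell$, and set $g=\mathsf Eu^j$. Since $\mathsf E$ has lag at most $\ell$,
$$\|W^{-1}g\|_{\ge k}\le a(k+1)^{-1/2},\qquad a=\eta\sqrt{\ell+1}\,a_j .$$
For dyadic $\tau$, let $v^\tau$ be the state driven by the part of $g$ with $\tau\le k+1<2\tau$. It vanishes before time $\tau$. By (15), $\|v_k^\tau\|\le Ca\tau^{-1/2}$ for all $k$.

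This state is localized. Take $\psi=\operatorname{dist}(\cdot,x)/\sqrt\tau$. Up to time $2\tau$, the conjugates of $\mathsf R$ and $\mathsf E$ by $e^\psi$ have norm at most $e^{\log^4n}$, by Lemma 2(iii) and admissibility. Thus $\|e^\psi v_{2\tau}^\tau\|\le e^{C\log^5n}$. Splitting space at distance $\sqrt\tau\log^6n$ from $x$ gives
$$\|v_{2\tau}^\tau\|_{L^1}\le L\,a\,\tau^{d/4-1/2}+n^{-3}.$$
For $k\ge4\tau$, Lemma 1 and $d\ge2$ now imply
$$\|v_k^\tau\|\le L\,a\,(\tau/k)^{d/4}\tau^{-1/2}+Cn^{-3}\le L\,a\,k^{-1/2}+Cn^{-3}.$$
For $\tau\le k<4\tau$ the last bound is immediate.

Sum over the $O(\log n)$ values of $\tau$, and apply (15) from each time $k$. This gives
$$a_{j+1}\le L\eta\,a_j+1/n\le a_j/2+1/n,$$
provided $\eta\le(\log n)^{-C}$ with $C$ large. Hence
$$\sum_{j\le\ell}\|u^j\|\le C\sqrt{\log n}\sum_{j\le\ell}a_j\le C\sqrt{\log n}.$$
By (6), the remaining terms contribute at most $CK2^{-\ell}\le1$. Every row and column of $\mathsf R'$ therefore has norm at most $C\sqrt{\log n}\le\frac12\log n$. ∎
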